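# Identity testing for Mallows model against Babington Smith alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Busa-Fekete, Fotakis, Szörényi and Zampetakis test identity to a Mallows model with $O(1/\varepsilon^2)$ samples, whatever the number $m$ of items, provided that the alternative is a Mallows model with the same central ranking. We study how much of this survives against Babington Smith alternatives, in which each pair of items has its own unrestricted parameter. For every spread parameter $\phi_0$ bounded away from $0$, and total variation distance $\varepsilon$ below a constant, we prove that $\Omega(\sqrt{mK\ln(em/K)}/\varepsilon^2)$ samples are necessary, where $K=\min\{m,1/(1-\phi_0)\}$. We then give polynomial-time tests that attain this bound for every fixed $\phi_0\in(0,1]$. Thus, at constant error probability, the sample complexity is $\Theta(\sqrt{m\ln m}/\varepsilon^2)$ for fixed $\phi_0\in(0,1)$, and $\Theta(m/\varepsilon^2)$ for $\phi_0=1$. The first rate remains optimal when both parameters of the null model are unknown and its spread is bounded away from $0$ and $1$.

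## 1 Introduction

An identity test decides from samples whether an unknown distribution equals a given one or is far from it. Rankings of $m$ items have a domain of size $m!$, so scalable tests need an assumption on the alternative. Busa-Fekete et al. [4] assume that both hypotheses are Mallows models. Their sample bounds do not depend on $m$ when the central ranking is known, and depend on it logarithmically otherwise. These guarantees do not cover a ranking system that treats some pairs of items differently from others.

The classical model for such a system is due to Babington Smith [1], and Mallows [16] obtained his own model by specializing it. It has $\binom m2$ parameters and contains all Mallows and Generalized Mallows models [12], with any central ranking. We ask what it costs to extend the guarantees of [4] to this family. For $\phi_0$ bounded away from $0$ and $\varepsilon$ below a constant, our results are the following.

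- Every test needs $\Omega(\sqrt{mK\ln(em/K)}/\varepsilon^2)$ samples, where $K=\min\{m,1/(1-\phi_0)\}$ (Theorem 5.1).
- If $\phi_0$ is also bounded away from $1$, a test that only records which item directly follows which needs $O(\sqrt{m\ln m}/\varepsilon^2)$ samples, and so is optimal (Theorem 5.3).
- For $\phi_0=1$ the lower bound is again attained, at $\Theta(m/\varepsilon^2)$ (Theorem 5.4).
- Deciding whether a Babington Smith model is *some* Mallows model, with spread bounded away from $0$ and $1$, takes $\Theta(\sqrt{m\ln m}/\varepsilon^2)$ samples (Theorem 6.1).

When $\phi_0$ tends to $1$ with $m$, our upper and lower bounds do not match in general.

Sections 2 and 3 cover earlier work and notation. Section 4 sets up the problem and gives two general tools. Sections 5 and 6 treat known and unknown null parameters, and Section 7 concludes. All proofs are in the appendices.

## 2 Related work

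Cohen and Mallows [8] assessed the fit of ranking models through pairwise marginals. Finite-sample guarantees against Mallows alternatives appear in [4] and, for the uniform null, in [5]. Rastogi et al. [18] test equality of preference matrices, with separation measured between the matrices. We know of no earlier bound specific to our problem. General methods give $O(m^2/\varepsilon^2)$, by the VC argument of [11], and $\Omega(\sqrt m/\varepsilon^2)$, by embedding product distributions [7, 9] in disjoint pairs of consecutive items.

Several of our ingredients have precedents. Daskalakis and Pan [10] bound a global distance by local marginals in Bayesian networks. Blanca et al. [2] use functional inequalities of the null model for identity testing, but with conditional sampling oracles, while we use ordinary samples. Our mean test follows the idea of Canonne et al. [6] of checking the second moment matrix first. Our lower bound combines a spherical prior [13] with the device of Kiefer and Schwartz [14] of absorbing normalizing constants into the prior.

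## 3 Preliminaries and Notation

Fix $\kappa\in(0,1/2]$, and let $m\ge5$ and $\phi_0\in[\kappa,1]$. Unless stated otherwise, constants, including those in $\lesssim$, $O$ and $\Theta$, depend only on $\kappa$. We put $K=\min\{m,1/(1-\phi_0)\}$, so that $1-\phi_0\le 1/K$.

**Babington Smith model.** Let $\pi(i)$ be the position of item $i$ in $\pi\in S_m$. Let $X_{ij}(\pi)=1$ if $i$ precedes $j$, and $X_{ij}(\pi)=-1$ otherwise. The family $\mathcal B$ consists of all distributions
$$Q(\pi)\propto\exp\Big(\sum_{i<j}\theta_{ij}X_{ij}(\pi)\Big),\qquad\theta\in\mathbb R^{\binom m2}.$$

**Mallows model.** The model $\mathcal M_{\phi,\pi_0}\in\mathcal B$ has mass proportional to $\phi^{d_K(\pi,\pi_0)}$, where $d_K$ is the Kendall distance. We label the items so that $\pi_0$ is the identity, and write $P=\mathcal M_{\phi_0,\pi_0}$. We use four known facts.

**(F1)** Split the items into intervals, and replace each item of $\pi$ by the name of its interval. Under $P$, the resulting word and the relative orders within the intervals are independent, and each relative order is Mallows with spread $\phi_0$. This holds because their inversion counts add up to $d_K(\pi,\pi_0)$.

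**(F2)** $P$ is generated by inserting the items $1,\dots,m$ into a list at independent positions [12].

**(F3)** For $\phi_0<1$ and $t\ge1$, we have $P(|\pi(i)-i|\ge t)\le2\phi_0^t/(1-\phi_0)$ [3, Lemma 17].

**(F4)** For $i<j$, an *edge of type $(i,j)$* is a pair $(\pi,\pi')$ such that $j$ directly follows $i$ in $\pi$, and $\pi'$ is obtained by swapping them. The chain that jumps from $\pi$ to $\pi'$ at rate $\phi_0$, and back at rate $1$, has spectral gap $(1-\sqrt{\phi_0})^2+4\sqrt{\phi_0}\sin^2\frac{\pi}{2m}$ [15]. Hence every $u:S_m\to\mathbb R$ satisfies
$$\operatorname{Var}_P(u)\lesssim K^2\sum_{\text{edges}}P(\pi)\,(u(\pi)-u(\pi'))^2.\tag{1}$$

## 4 Testing ranking distributions

A test for a null class $\mathcal R_0$ receives independent samples from some $Q\in\mathcal B$. With probability at least $2/3$, it must accept if $Q\in\mathcal R_0$ and reject if $\mathrm{d_{TV}}(Q,\mathcal R_0)>\varepsilon$. We write $n^*(\mathcal R_0,\varepsilon)$ for the least sample size of such a test. Repetition reduces the error to $\delta$ at the cost of a factor $O(\ln(1/\delta))$.

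Our first tool is a lower bound for products of exponential families. The coordinates within a factor need not be independent.

**Proposition 4.1** *Let $\nu$ be a distribution on a finite set, let $y$ be an $\mathbb R^D$-valued statistic, and put $x=y-\mathbb E_\nu y$ and $\nu_\theta\propto e^{\langle\theta,y\rangle}\nu$. Suppose that $1\le M^8\le C_0k$ and that, under $\nu$,*

1. *$c_0I\preceq\operatorname{Cov}(y)\preceq4I$;*
2. *$\|\langle v,x\rangle\|_{L^q}\le qM\|v\|$ for all $v\in\mathbb R^D$ and $q\ge2$;*
3. *$\|y\|^2-\mathbb E\|y\|^2$ is sub-Gaussian with variance proxy $M^4D^{3/2}$.*

*Then there are $c,C>0$, depending only on $c_0$ and $C_0$, with the following property. For $\varepsilon\le c$, testing $\nu^{\otimes k}$ against the products $\nu_{\theta_1}\otimes\dots\otimes\nu_{\theta_k}$ whose distance from it lies in $(\varepsilon,C\varepsilon]$ requires $c\sqrt{kD}/\varepsilon^2$ samples.*

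The second tool tests a mean without any assumption on the covariance under the alternative.

**Proposition 4.2** *Let $x$ be a random vector with $\|x\|^2\le B$. There is a polynomial-time procedure $\mathrm{MeanTest}(B,F,\Delta)$ that uses $O(B/F+F/\Delta^2+1)$ samples. With probability at least $0.9$, it accepts if $\|\mathbb Ex\|\le\Delta/2$ and $\|\mathbb Exx^\top\|_{\mathrm F}\le F$, and it rejects if $\|\mathbb Ex\|\ge\Delta$.*

The proofs are given in Appendices A and B.

## 5 Testing with known central ranking and spread parameter

### 5.1 Lower bound

**Theorem 5.1** *There is $\varepsilon_0=\varepsilon_0(\kappa)>0$ such that, for all $\phi_0\in[\kappa,1]$ and $\varepsilon\le\varepsilon_0$,*
$$n^*(\{P\},\varepsilon)\gtrsim\frac{\sqrt{mK\ln(em/K)}}{\varepsilon^2}.$$

The proof is in Appendix C. Independent perturbations of the $\theta_{ij}$ would shift the average ranks of the items, which is a signal of dimension only $m$. We instead group consecutive items into couples, and perturb the four parameters between two couples with alternating signs. This affects a ranking only when the two couples interlace. Couples at distance up to order $K\ln(em/K)$ interlace often enough to give order $mK\ln(em/K)$ usable directions.

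**Remark 1** For fixed $\phi_0<1$, the construction changes every $\theta_{ij}$ by $o(1)$ as $m\to\infty$. So the bound holds even if the alternative is known to have $\pi_0$ as its most likely ranking.

### 5.2 Scalable test based on adjacent items

For an ordered pair $e=(i,j)$ of distinct items, let $A_e(\pi)$ indicate that $j$ directly follows $i$. Put
$$p_e=\mathbb E_PA_e,\qquad w_e=p_e+m^{-2},\qquad d=31mK\ln m.$$
We compare the frequencies of these adjacencies with their null values. A ranking that is too rare to be sampled can dominate this comparison if it has many unlikely adjacencies. We therefore damp such rankings. For $\eta\in(0,1/20]$, define
$$\rho_e=\min\Big\{1,\frac{\eta^2}{dw_e}\Big\},\qquad R=\sum_e\rho_eA_e,\qquad\chi=(1-R)_+,\qquad x_e=\chi^2\,\frac{A_e-p_e}{\sqrt{w_e}}.\tag{2}$$
The mean of $x$ controls total variation distance throughout $\mathcal B$.

**Lemma 5.2** *We have $\|x\|^2\le4d/\eta^2$, and there is a constant $C_1\ge3$ such that:*

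1. *$\mathbb E_PR\le\eta^2$, $\ \|\mathbb E_Px\|\le C_1K\eta$ and $\|\mathbb E_Pxx^\top\|_{\mathrm F}\le C_1K\sqrt d$;*
2. *if $Q\in\mathcal B$ and $\mathbb E_Q\min\{R,1\}\le100\eta^2$, then $\mathrm{d_{TV}}(Q,P)\le C_1K^2(\|\mathbb E_Qx\|+\eta)$.*

**Algorithm 1** Identity test based on adjacent items

1. **Input:** $\phi_0,\pi_0,\varepsilon$.
2. Set $\Delta=\varepsilon/(2C_1K^2)$ and $\eta=\Delta/(2C_1K)$.
3. Take $O(1/\eta^2)$ samples. **If** their average of $\min\{R,1\}$ exceeds $50\eta^2$, **then** reject.
4. **Else** output $\mathrm{MeanTest}(4d/\eta^2,\,C_1K\sqrt d,\,\Delta)$, applied to $x$ on fresh samples.

**Theorem 5.3** *For $\phi_0\in[\kappa,1]$ and $\varepsilon\in(0,1)$, Algorithm 1 is a test for $\{P\}$. It uses $O(K^{11/2}\sqrt{m\ln m}/\varepsilon^2)$ samples and time polynomial in $m/\varepsilon$. In particular, if $\phi_0\in[\kappa,1-\kappa]$ and $\varepsilon\le\varepsilon_0$, then*
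$$n^*(\{P\},\varepsilon)=\Theta\big(\sqrt{m\ln m}/\varepsilon^2\big).$$

The lemma and the theorem are proved in Appendix D.

**Remark 2** Testing by learning, one of the approaches of [4], is not optimal here. By (F1), $\mathcal B$ contains a copy of the product distributions on $\lfloor m/2\rfloor$ bits, and learning those already takes $\Omega(m/\varepsilon^2)$ samples.

### 5.3 An optimal test for the uniform model

For $\phi_0=1$ we apply MeanTest to the whitened vector of all pairwise comparisons. Appendix E proves the following.

**Theorem 5.4** *If $\phi_0=1$ and $\varepsilon\le\varepsilon_0$, then $n^*(\{P\},\varepsilon)=\Theta(m/\varepsilon^2)$, and a polynomial-time test attains this bound.*

## 6 Testing with unknown central ranking and spread parameter

We now test the Mallows assumption itself. The test first estimates both parameters and then runs Algorithm 1 on the estimated model.

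**Theorem 6.1** *Let $\mathcal R_0=\{\mathcal M_{\phi,\pi}:\phi\in[\kappa,1-\kappa],\ \pi\in S_m\}$. If $m\ge10$ and $\varepsilon$ is below a constant depending on $\kappa$, then $n^*(\mathcal R_0,\varepsilon)=\Theta(\sqrt{m\ln m}/\varepsilon^2)$, and a polynomial-time test attains this bound.*

The proof is in Appendix F.

## 7 Conclusion and Future Work

The dimension-free guarantee of [4] cannot be extended to Babington Smith alternatives, and we determined the cost of the extension for every fixed $\phi_0\in(0,1]$. For fixed $\phi_0<1$ it is far less than one ranking per item, although the alternative has $\binom m2$ free parameters. We leave open the exact rate when $\phi_0\to1$ with $m$, and the optimal dependence on $\delta$.

## A Proof of Proposition 4.1

Here constants depend only on $c_0$ and $C_0$. Let $r=C_2\varepsilon/\sqrt k$. We first choose $C_2$ large and then require $\varepsilon$ to be small. Since $M^4r\le\sqrt{C_0}\,C_2\varepsilon$, we may assume that $M^4r$ is below any given constant. All parameters $\theta_b$ will lie on the sphere of radius $r$.

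**Step 1: every such product is far from the null.** Under $\nu^{\otimes k}$, let $\ell=\sum_b\langle\theta_b,x^{(b)}\rangle$, where $x^{(b)}$ is the statistic of factor $b$. Then $\mathbb E\ell=0$ and $c_0kr^2\le\mathbb E\ell^2\le4kr^2$. Moreover,
$$\mathbb E\ell^4\le3(4kr^2)^2+k(4Mr)^4\lesssim(kr^2)^2.$$
Hölder's inequality gives $\mathbb E|\ell|\gtrsim C_2\varepsilon$. The density of the product is $e^\ell/\mathbb Ee^\ell\le e^\ell$. Its distance from the null is therefore at least
$$\mathbb E(1-e^\ell)_+\ge\tfrac12\mathbb E|\ell|-\tfrac12\mathbb E\ell^2>\varepsilon.$$

**Step 2: moments in one factor.** Let $\Psi(\theta)=\ln\mathbb E_\nu e^{\langle\theta,x\rangle}\ge0$, and let $f_\theta=e^{\langle\theta,x\rangle-\Psi(\theta)}$ be the density of $\nu_\theta$. Conditions 1 and 2 give
$$\|f_\theta-1\|_{L^2}\le\|e^{\langle\theta,x\rangle}-1\|_{L^2}\le2r+\sum_{j\ge2}(2eMr)^j\le3r.$$
So the product has $\chi^2$-divergence at most $(1+9r^2)^k-1$ from the null, and distance $O(\varepsilon)$. By Cauchy–Schwarz,
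$$\|\mathbb E_{\nu_\theta}x\|\le6r,\qquad\mathbb E_{\nu_\theta}xx^\top\preceq(4+48M^2r)I\preceq5I.\tag{3}$$

**Step 3: the prior.** Suppose that $nr^2\le\alpha\sqrt{D/k}$ for a small constant $\alpha$. In one factor, draw $\theta$ from the sphere with density proportional to $\exp(n\Psi(\theta)+\langle\theta,\mathbb E_\nu y\rangle)$. Let $\mathbb Q$ be the resulting law of $n$ samples, and let $\mathbb P=\nu^{\otimes n}$. The normalizing constants cancel, so
$$\ln\frac{d\mathbb Q}{d\mathbb P}=G(\|S\|^2)+\text{const},\qquad S=\mathbb E_\nu y+\sum_{s=1}^nx_s,$$
where $e^{G(\|S\|^2)}$ is the uniform average of $e^{\langle\theta,S\rangle}$ over the sphere. Explicitly,
$$e^{G(z)}=\sum_{j\ge0}\frac{(r^2z/2)^j}{j!\,D(D+2)\cdots(D+2j-2)}.$$
Termwise differentiation shows that $0\le G'\le r^2/(2D)$. Also, $\|S\|^2-\mathbb E_{\mathbb P}\|S\|^2=U+V$, where
$$U=\sum_{s\ne t}\langle x_s,x_t\rangle,\qquad V=\sum_s\big(\|y_s\|^2-\mathbb E_\nu\|y\|^2\big).$$
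Thus $\ln(d\mathbb Q/d\mathbb P)=Y+c'$ for a constant $c'$, with $|Y|\le r^2|U+V|/(2D)$.

**Step 4: $Y$ is small under both laws.** Put $\tau=\mathbb E_{\mathbb P}Y^2+\mathbb E_{\mathbb Q}Y^2<\infty$. Expanding $U^2$ and using (3), we get under either law
$$\mathbb EU^2\lesssim n^4r^4+n^3r^2+n^2D\lesssim n^2D.$$
Under $\mathbb P$, the variable $V$ is sub-Gaussian with proxy $\sigma^2=nM^4D^{3/2}$, so $\mathbb E_{\mathbb P}V^2\le\sigma^2$ and $\mathbb E_{\mathbb P}e^{V^2/4\sigma^2}\le2$. The Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb Q}V^2\le4\sigma^2\big(1+\mathrm{D_{KL}}(\mathbb Q\|\mathbb P)\big).$$
The sum of the two KL divergences between $\mathbb P$ and $\mathbb Q$ equals $\mathbb E_{\mathbb Q}Y-\mathbb E_{\mathbb P}Y\le\sqrt{2\tau}\le1+\tau$. Therefore
$$\tau\lesssim\frac{n^2r^4}D+\frac{nr^4M^4}{\sqrt D}(2+\tau)\le\frac{\alpha^2}k+\frac\alpha k(2+\tau),$$
where we used $r^2M^4\sqrt k\le\sqrt{C_0}\,C_2^2\varepsilon^2\le1$. For small $\alpha$, it follows that $\tau\lesssim\alpha/k$.

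**Step 5: combining the factors.** The function $(\mathbb Q-\mathbb P)/(\mathbb Q+\mathbb P)=\tanh((Y+c')/2)$ has mean zero under $(\mathbb P+\mathbb Q)/2$, and is $\frac12$-Lipschitz in $Y$. Its second moment under that law is thus at most $\tau/8$. Hence
$$\sum\big(\sqrt{\mathbb Q}-\sqrt{\mathbb P}\big)^2\le\sum\frac{(\mathbb Q-\mathbb P)^2}{\mathbb Q+\mathbb P}\le\frac\tau4.$$
Draw $\theta_1,\dots,\theta_k$ independently from the prior. Squared Hellinger distance is subadditive over products, so $\mathrm{d_{TV}}(\mathbb Q^{\otimes k},\mathbb P^{\otimes k})\lesssim\sqrt\alpha$. For small $\alpha$ this is less than $1/3$. By Step 1, no test succeeds with $n\le\alpha\sqrt{kD}/(C_2\varepsilon)^2$ samples. ∎

## B Proof of Proposition 4.2

Take independent samples $x_1,\dots,x_n,x_1',\dots,x_n'$, and put $T_j=n^{-2}\sum_{s,t}\langle x_s,x_t'\rangle^j$ for $j=1,2$. Reject if $T_2>20F^2$ or $T_1>\Delta^2/2$.

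Let $\mu=\mathbb Ex$, $\Sigma=\mathbb Exx^\top$ and $\Phi=\|\Sigma\|_{\mathrm F}$. Then $\mathbb ET_1=\|\mu\|^2$ and $\mathbb ET_2=\Phi^2$. Only summands that share an index are correlated. Since $|\langle x,x'\rangle|\le B$ and $x^\top\Sigma x\le B\Phi$, we obtain
$$\operatorname{Var}T_1\le\frac{\Phi^2}{n^2}+\frac{2\Phi\|\mu\|^2}n,\qquad\operatorname{Var}T_2\le\frac{B^2\Phi^2}{n^2}+\frac{2B\Phi^3}n.$$
Take $n\ge C(B/F+F/\Delta^2)$ with $C$ large.

If $\Phi^2\ge40F^2$, Chebyshev's inequality gives $T_2>20F^2$ with probability at least $0.95$. Otherwise it shows that, with probability at least $0.95$, $T_1$ lies on the correct side of $\Delta^2/2$, both when $\|\mu\|\le\Delta/2$ and when $\|\mu\|\ge\Delta$. Finally, if $\Phi\le F$, Markov's inequality gives $T_2\le20F^2$ with probability at least $0.95$. ∎

## C Proof of Theorem 5.1

Let $W_*=K\ln(em/K)\in[1,m]$, and put
$$W=2\lceil\kappa W_*/100\rceil+2,\qquad k=\lfloor m/W\rfloor,\qquad D=\binom{W/2}2,\qquad L=W\ln(1/\phi_0).$$
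Then $4\le W\le m$ and $kD\gtrsim mW_*$. Since $\ln(1/\phi_0)\le1/(\kappa K)$, we also have
$$e^L\lesssim(m/K)^{1/50},\qquad k\gtrsim\frac{m/K}{\ln(em/K)}.\tag{4}$$

Take $k$ disjoint intervals of $W$ items. By (F1), their relative orders are independent with a common Mallows law $\nu$. Tilting each order by a linear function of its comparisons $X_{ij}$ gives a member of $\mathcal B$, and the $k$ orders are a sufficient statistic for this subfamily. It is therefore enough to find a linear statistic $y\in\mathbb R^D$ on $S_W$ that satisfies Proposition 4.1.

**The statistic.** Call $\{2a-1,2a\}$ the couple $a$. Let $\xi_a=X_{2a-1,2a}$, and let $\omega$ be the word obtained by replacing each item by its couple. By (F1), the $\xi_a$ are independent of each other and of $\omega$. Their mean is $\beta=(1-\phi_0)/(1+\phi_0)\le1/K$.

For $a<b$, let $c_{ab}(\omega)$ be $1$ if these letters occur in the pattern $abab$, $-1$ for $baba$, and $0$ otherwise. Checking the six patterns gives
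$$\tfrac12\big(X_{2a-1,2b-1}-X_{2a-1,2b}-X_{2a,2b-1}+X_{2a,2b}\big)=\xi_a\xi_b\,c_{ab}(\omega).$$
Permuting four items among their positions changes the number of inversions by at most $4W$. Hence $t_{ab}:=\nu(c_{ab}\ne0)\ge e^{-4L}/24$. Define $y_{ab}=\xi_a\xi_bc_{ab}/\sqrt{t_{ab}}$.

**Covariance.** For $v\in\mathbb R^D$, put $u_{ab}=v_{ab}c_{ab}/\sqrt{t_{ab}}$. Then $\mathbb E\|u\|^2=\|v\|^2$ and $\|u\|\le5e^{2L}\|v\|$. With $\zeta_a=\xi_a-\beta$,
$$\langle v,y\rangle=\sum u_{ab}\zeta_a\zeta_b+\beta\sum u_{ab}(\zeta_a+\zeta_b)+\beta^2\sum u_{ab}.$$
Given $\omega$, the three terms are orthogonal and the first two are centered. The first has second moment $(1-\beta^2)^2\|u\|^2$. By Cauchy–Schwarz, the other two have second moments at most $\beta^2W\|u\|^2$ and $\beta^4W^2\|u\|^2$. Consequently
$$(1-\beta^2)^2I\preceq\operatorname{Cov}(y)\preceq(1+\beta^2W)^2I,\tag{5}$$
and $1-\beta^2\ge\kappa$.

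**Higher moments.** A polynomial of degree two in independent signs, each taking both values with probability at least $\lambda$, has $L^q$ norm at most $q/\lambda$ times its $L^2$ norm [17, Chapter 10]. We apply this given $\omega$, with $\lambda=\kappa/2$. Since $\beta^2W\le L$,
$$\|\langle v,y-\mathbb Ey\rangle\|_{L^q}\lesssim q(1+L)e^{2L}\|v\|\le qe^{3L}\|v\|.\tag{6}$$

**Case 1: $\beta^2W\le1$.** Take $M=Ce^{3L}$ with $C$ large. Conditions 1 and 2 follow from (5) and (6), and $M^8\lesssim k$ follows from (4).

For condition 3, note that $\|y\|^2=\sum c_{ab}^2/t_{ab}$ changes by at most $24e^{4L}$ under an adjacent swap. Now change the insertion position of a single item $j$ in (F2). Larger items keep their final positions. Smaller items keep their relative order, and each larger item is crossed by at most one of them. So the ranking moves by at most $2W$ in Kendall distance. By the bounded differences inequality, $\|y\|^2$ is sub-Gaussian with proxy $W(48We^{4L})^2\le M^4D^{3/2}$.

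**Case 2: $\beta^2W>1$.** Here $K^2<W\lesssim K\ln m$, so $W\lesssim\ln^2m$. Replace $y$ by $\operatorname{Cov}(y)^{-1/2}y$, which is still linear and has identity covariance. By the lower bound in (5), inequality (6) persists and $\|y\|^2\lesssim De^{4L}$. Conditions 2 and 3 thus hold with $M=CWe^{3L}$. Finally, (4) gives $M^8\lesssim m^{0.48}\ln^{16}m\lesssim k$.

In both cases, Proposition 4.1 yields $n^*\gtrsim\sqrt{kD}/\varepsilon^2\gtrsim\sqrt{mW_*}/\varepsilon^2$. ∎

## D Proofs of Lemma 5.2 and Theorem 5.3

On an edge $(\pi,\pi')$, we abbreviate $h(\pi)$ and $h(\pi')$ to $h$ and $h'$. We begin with three inequalities.

**Effective dimension.** We have
$$\sum_ep_e/w_e\le d.\tag{7}$$
This is trivial if $K=m$. Otherwise, note that if $i$ and $j$ are adjacent, one of them is displaced by at least $(|i-j|-1)/2$. By (F3), $p_{ij}\le m^{-4}$ whenever $|i-j|>1+14K\ln m$. These pairs contribute at most $1$ in total, and there are at most $30mK\ln m$ others.

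**Additive functions.** For $h=\sum_ec_eA_e$ and any $t:S_m\to[0,\infty)$,
$$\sum_{\text{edges}}P(\pi)\min\{t,t'\}(h-h')^2\lesssim\mathbb E_P\Big[t\sum_ec_e^2A_e\Big].\tag{8}$$
Indeed, a swap destroys at most three adjacencies and creates at most three, so $(h-h')^2$ is at most six times the sum of their $c_e^2$. Charge each of them to the endpoint at which it occurs. An adjacency of a given ranking is charged by at most three edges, and $P(\pi)\le P(\pi')/\kappa$.

**A mixed Poincaré inequality.** If $g\ge0$, $\mathbb E_Pg^2\le1$ and $s\in(0,1]$, then
$$\mathbb E_P|g^2-\mathbb E_Pg^2|\lesssim s+K^2\sum_{\text{edges}}P(\pi)\min\Big\{\frac{(g-g')^2}s,\ |g^2-g'^2|\Big\}.\tag{9}$$
To prove this, let $a\le2$ be a median of $g^2$. Put $h=g^2-a$ and $u=\operatorname{sign}(h)(\sqrt{|h|+s}-\sqrt s)$. Since $u$ has median zero, $\mathbb Eu^2\le2\operatorname{Var}u$. Since $|h|\le2u^2+s$, the left side of (9) is at most $2\mathbb E|h|\le2s+8\operatorname{Var}u$.

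Next, $(u-u')^2\le2|h-h'|$ and $(du/dg)^2=g^2/(|h|+s)\le2/s$. So $(u-u')^2$ is at most twice the minimum in (9), and (1) completes the argument.

**Proof of the norm bound.** If $\chi>0$, then $R<1$, so $\sum_eA_e/w_e<d/\eta^2$. Also $\sum_ep_e^2/w_e\le\sum_ep_e<m$. Hence $\|x\|^2\le2d/\eta^2+2m\le4d/\eta^2$.

**Proof of part 1.** Inequality (7) gives $\mathbb E_PR\le\eta^2$. Let $x^\circ_e=(A_e-p_e)/\sqrt{w_e}$, so that $x=\chi^2x^\circ$. By (1) and (8), the covariance of $x^\circ$ has operator norm $O(K^2)$. By (7), its trace is at most $d$. Since $\chi\le1$, both bounds hold for $\mathbb E_Pxx^\top$, whose Frobenius norm is thus $O(K\sqrt d)$. Finally, $0\le1-\chi^2\le\min\{1,2R\}$, so Cauchy–Schwarz gives
$$\|\mathbb E_Px\|=\|\mathbb E_P(1-\chi^2)x^\circ\|\lesssim K\sqrt{\mathbb E_PR}\le K\eta.$$

**Proof of part 2.** Let $\mu=\mathbb E_Qx$ and $s=\|\mu\|+\eta$. We may assume that $s\le1$. Put
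$$f=Q/P,\qquad g=\chi\sqrt f,\qquad z=\mathbb E_Pg^2,\qquad q_e=\mathbb E_P[g^2A_e].$$
Then $0\le1-z\le200\eta^2\le1/2$ and $q_e-zp_e=\sqrt{w_e}\,\mu_e$.

Fix $i<j$, and let $\|\cdot\|_{ij}$ be the $L^2$ norm over edges of type $(i,j)$, with weights $P(\pi)$. Define
$$a_{ij}=\|g\|_{ij}=\sqrt{q_{ij}},\qquad b_{ij}=\|g'\|_{ij}=\sqrt{q_{ji}/\phi_0},\qquad\gamma_{ij}=\big\|\sqrt{\min\{f,f'\}}\,(\chi-\chi')\big\|_{ij}.$$
Because $Q\in\mathcal B$, the ratio $\lambda=\sqrt{f'/f}$ is the same on all edges of this type. If $\lambda\le1$, then $\|g'-\lambda g\|_{ij}=\gamma_{ij}$. It follows that $\|g-g'\|_{ij}\le(1-\lambda)a_{ij}+\gamma_{ij}$ and $b_{ij}\le\lambda a_{ij}+\gamma_{ij}$. The case $\lambda>1$ is symmetric, so in both cases
$$\|g-g'\|_{ij}\le|a_{ij}-b_{ij}|+2\gamma_{ij}.\tag{10}$$

If $\chi\ne\chi'$, then $R\le4$ at both endpoints. Applying (8) with $h=R$ and $t=f\mathbf 1\{R\le4\}$, and using $\rho_e^2\le\rho_e$, we get
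$$\sum_{i<j}\gamma_{ij}^2\lesssim\mathbb E_Q[R\,\mathbf 1\{R\le4\}]\lesssim\eta^2.\tag{11}$$

Call the type $(i,j)$ *common* if $p_{ij}\ge m^{-2}$, and *rare* otherwise. Note that $p_{ji}=\phi_0p_{ij}$. For a common type, $w_{ij},w_{ji}\le2p_{ij}$. Comparing both $a_{ij}$ and $b_{ij}$ with $\sqrt{zp_{ij}}$ gives $|a_{ij}-b_{ij}|\lesssim|\mu_{ij}|+|\mu_{ji}|$. By (10) and (11),
$$\sum_{\text{common}}\|g-g'\|_{ij}^2\lesssim s^2.\tag{12}$$

For the rare types, $\sum(w_{ij}+w_{ji})\le2$. Cauchy–Schwarz therefore gives $\sum_{\text{rare}}|a_{ij}^2-b_{ij}^2|\lesssim\|\mu\|$ and $\sum_{\text{rare}}(a_{ij}^2+b_{ij}^2)\lesssim1$. Using Cauchy–Schwarz on each type, followed by (10) and (11), we get
$$\sum_{\text{rare edges}}P(\pi)|g^2-g'^2|\le\sum_{\text{rare}}\big(|a_{ij}-b_{ij}|+2\gamma_{ij}\big)(a_{ij}+b_{ij})\lesssim s.\tag{13}$$

Substituting (12) and (13) into (9) yields $\mathbb E_P|g^2-z|\lesssim K^2s$. Since $g^2\le f$,
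$$2\,\mathrm{d_{TV}}(Q,P)\le\mathbb E_P|g^2-z|+2(1-z)\lesssim K^2s.\qquad∎$$

**Proof of Theorem 5.3.** Under $P$, line 3 rejects with probability at most $0.02$, by Markov's inequality. Part 1 of the lemma gives $\|\mathbb E_Px\|\le\Delta/2$ and the required Frobenius bound, so line 4 rejects with probability at most $0.1$.

Now let $Q\in\mathcal B$ have distance more than $\varepsilon$ from $P$. If $\mathbb E_Q\min\{R,1\}>100\eta^2$, line 3 rejects with probability at least $0.9$, by Chebyshev's inequality. Otherwise part 2 gives $\|\mathbb E_Qx\|>2\Delta-\eta\ge\Delta$, and line 4 rejects with probability at least $0.9$.

Since $K\le\sqrt d$, the number of samples is
$$O\Big(\frac1{\eta^2}+\frac{\sqrt d}{K\eta^2}+\frac{K\sqrt d}{\Delta^2}\Big)=O\Big(\frac{K^5\sqrt d}{\varepsilon^2}\Big).$$
Each $p_{ij}$ is computed in polynomial time by tracking the joint law of the positions of $i$ and $j$ through the insertions in (F2). For $\phi_0\le1-\kappa$ we have $K\le1/\kappa$, and Theorem 5.1 gives the matching lower bound. ∎

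## E Proof of Theorem 5.4

The lower bound is Theorem 5.1 with $K=m$. For the upper bound, generate a uniform ranking by sorting independent uniform variables $U_1,\dots,U_m\in[0,1]$. Then
$$X_{ij}=2(U_j-U_i)+h_{ij},$$
where $|h_{ij}|\le1$, $\mathbb Eh_{ij}^2=1/3$, and $h_{ij}$ has mean zero given either $U_i$ or $U_j$. The $h_{ij}$ are orthogonal to each other and to the linear terms, so $\Sigma=\operatorname{Cov}_P(X)\succeq I/3$. With $D=\binom m2$, the vector $x=\Sigma^{-1/2}X$ satisfies $\|x\|^2\le3D$, $\mathbb E_Px=0$ and $\mathbb E_Pxx^\top=I$.

We claim that every $\ell=\langle\theta,X\rangle$ satisfies $\|\ell\|_{L^4}\lesssim\|\ell\|_{L^2}$ under $P$. This holds for its linear part, which is a weighted sum of independent centered uniform variables. In the expansion of $\mathbb E(\sum\theta_{ij}h_{ij})^4$, only multigraphs without a vertex of degree one contribute. These are a fourfold edge, two double edges, a triangle with one edge doubled, and a four-cycle. By Cauchy–Schwarz each class contributes $O(\|\theta\|^4)$, while the second moment is $\|\theta\|^2/3$. The two parts are orthogonal, so the claim follows. Hölder's inequality then gives $\|\ell\|_{L^2}\lesssim\mathbb E_P|\ell|$.

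Let $Q$ have density $f\propto e^\ell$ and distance more than $\varepsilon$ from $P$. By Pinsker's inequality,
$$J:=\mathbb E_Q\ell=\mathbb E_P[(f-1)\ln f]\ge2\varepsilon^2.$$
For real $u$ we have $u(e^u-1)\ge\frac12\min\{u^2,|u|\}$, so $\mathbb E_P|\ln f|\le2J+\sqrt{2J}$. Since $\ell=\ln f-\mathbb E_P\ln f$, we conclude that
$$\|\mathbb E_Qx\|\ge\frac{\mathbb E_Q\ell}{\|\ell\|_{L^2}}\gtrsim\frac J{J+\sqrt J}\gtrsim\varepsilon.$$
For a small constant $c$, $\mathrm{MeanTest}(3D,\sqrt D,c\varepsilon)$ is therefore a test with $O(m/\varepsilon^2)$ samples. ∎

## F Proof of Theorem 6.1

For spread in $[\kappa,1-\kappa]$, (F2) shows that the Kendall distance to the central ranking has variance $O(m)$. This variance is the second derivative of the log partition function in $\ln\phi$. Hence, in this range,
$$\mathrm{D_{KL}}(\mathcal M_{\phi,\pi}\|\mathcal M_{\phi',\pi})\lesssim m(\phi-\phi')^2.\tag{14}$$

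**Upper bound.** Let $n=O(\sqrt{m\ln m}/\varepsilon^2)$ bound the sample size of Algorithm 1 over this range. Under $\mathcal M_{\phi,\pi}\in\mathcal R_0$, each pair agrees with $\pi$ with probability at least $1/(1+\phi)\ge1/2+\kappa/4$, because exchanging an inverted pair lowers the Kendall distance. So pairwise majority on $O(\ln m)$ samples returns $\hat\pi=\pi$ with probability at least $0.95$. We reject if the majorities do not form a ranking.

Next, split $\hat\pi$ into $\lfloor m/2\rfloor$ consecutive couples. If $\hat\pi=\pi$, they are inverted independently with probability $\phi/(1+\phi)$. From $Cn$ fresh samples we thus obtain $\hat\phi\in[\kappa,1-\kappa]$ with $\mathbb E(\hat\phi-\phi)^2\lesssim1/(Cnm)$.

Finally, run Algorithm 1 for $\mathcal M_{\hat\phi,\hat\pi}$ on $n$ fresh samples. Take $C$ large. Under the null, and given $\hat\pi=\pi$, (14) and Pinsker's inequality show that the law of these samples has expected distance at most $0.05$ from $\mathcal M_{\hat\phi,\hat\pi}^{\otimes n}$. The rejection probability is then at most $0.05+0.05+0.12<1/3$. Under an alternative, $Q$ has distance more than $\varepsilon$ from every possible estimate, so Algorithm 1 rejects with probability at least $0.9$.

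**Lower bound.** Let $\phi_0=1/2$. Apply the construction of Appendix C to the first $\lceil m/2\rceil$ items, with accuracy $\varepsilon'=C_3\varepsilon$. Its alternatives $Q$ satisfy $\varepsilon'<\mathrm{d_{TV}}(Q,P)\lesssim\varepsilon'$, and distinguishing them from $P$ takes $\Omega(\sqrt{m\ln m}/\varepsilon'^2)$ samples. It remains to show that they are far from all of $\mathcal R_0$.

Suppose that $\mathrm{d_{TV}}(Q,\mathcal M_{\phi,\pi})\le\varepsilon$ for some member of $\mathcal R_0$. If $\pi\ne\pi_0$, some pairwise marginal of $\mathcal M_{\phi,\pi}$ differs from that of $P$ by at least $1/6$, which is impossible for small $\varepsilon$. So $\pi=\pi_0$.

The untouched items contain $N\gtrsim m$ couples. The number of inverted ones is $\mathrm{Bin}(N,1/3)$ under $Q$, and $\mathrm{Bin}(N,\phi/(1+\phi))$ under $\mathcal M_{\phi,\pi_0}$. The standard bound $\mathrm{d_{TV}}(\mathrm{Bin}(N,p),\mathrm{Bin}(N,p'))\gtrsim\min\{1,\sqrt N|p-p'|\}$ gives $\sqrt m\,|\phi-\phi_0|\lesssim\varepsilon$.

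By (14), Pinsker's inequality and the triangle inequality, $\mathrm{d_{TV}}(Q,P)\le C_4\varepsilon$, where $C_4$ does not depend on $C_3$. Choosing $C_3=C_4$ gives a contradiction. ∎
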